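# Near-Minimax Regret for Robust Causal Bandits with Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal bandits on linear structural equation models (SEMs) whose edge weights fluctuate over time, with a deviation budget $C$ at every node. For in-degree $d$, causal path length $L$ and horizon $T$, Yan, Mukherjee, Varıcı and Tajer proved the regret bound $\tilde{\mathcal O}(d^{L-\frac12}(\sqrt T+C))$ for known $C$. They left open whether the true growth is $d^L$ or $d^{L/2}$. We show that the answer depends on what the fluctuations can observe. If they depend only on the past, regret $\tilde{\mathcal O}(d^{L/2}\sqrt T+d^{(L-1)/2}C)$ is achievable without knowing $C$. If they can also react to the current intervention, regret $\tilde{\mathcal O}(d^{L/2}\sqrt T+d^{L-1}C)$ is achievable for known $C$. Neither result needs an eigenvalue condition. For long horizons, we prove lower bounds that match both rates up to factors polynomial in $L$, $\log d$ and $\log T$.

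## I. Motivation and Overview

In a causal bandit (CB), a learner repeatedly intervenes on a causal network, observes its nodes, and collects the value of one node as a reward. There are exponentially many interventions, but they share a small number of local mechanisms. This sharing makes learning possible. It also lets an error in one mechanism reach the reward along many paths.

**Motivation.** Robust CBs, in which the mechanisms fluctuate, were introduced in [2]. To our knowledge, the best regret bound is $\tilde{\mathcal O}(d^{L-1/2}(\sqrt T+C))$ [1], and the best lower bound is $\Omega(d^{L/2-2}\max\{\sqrt T,d^2C\})$ [2]. The two differ by a factor exponential in $L$. The upper bound also requires knowing $C$. Its notation hides powers of a bound $m$ on the variables, and of $1/\kappa_{\min}$, where $\kappa_{\min}$ is the smallest eigenvalue of the parents' second-moment matrices.

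**Contributions.** Call the deviations *weak* if they are chosen before the learner draws its intervention, and *strong* if they may be chosen afterwards. Let $\sigma$ be the noise level, which equals $1$ in [1].

1. For weak deviations and **unknown** $C$, we obtain regret $\tilde{\mathcal O}(\sigma d^{L/2}\sqrt T+md^{(L-1)/2}C)$, plus a term polylogarithmic in $T$ (Theorem 3). This is the main result. It halves the exponent of [1] in both terms.
2. For strong deviations and known $C$, we obtain $\tilde{\mathcal O}(\sigma d^{L/2}\sqrt T+md^{L-1}(C+1))$ (Theorem 4).
3. We prove matching lower bounds (Theorem 5). The cost $md^{L-1}C$ also applies to every deterministic algorithm under weak deviations, so randomization saves a factor exponential in $L$.

None of the bounds depends on $\kappa_{\min}$ or on the number of nodes. The main new tool is an experimental design that uses few batches even though the regressors of each node are unknown and are themselves corrupted.

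**Related literature.** Time-invariant linear CBs with soft interventions were studied in [3]–[5]. The bounds $\tilde{\mathcal O}(d^{L-1/2}\sqrt T)$ and $\Omega(d^{L-3/2}\sqrt T)$ of [5] assume that each weight is at most one. Here, as in [1], each column of weights has norm at most one, so that lower bound does not apply.

In linear bandits, strong corruption costs $dC$ [6], [7], while weak corruption costs $\sqrt d\,C$ and requires randomization [8]. Those results concern known features and a single budget.

We use several existing ideas. The bias bound for a randomized design follows [8]. Revisiting apparently poor actions at a reduced rate follows [9]. We also use Lepski's adaptation method [10] and matrix multiplicative weights [11]. Instrumental variables were used in bandits in [12], to handle endogeneity. Theorem 4 combines the optimistic rule of [1], [3] and the weights of [7] with our propagation lemma.

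**Notations.** We write $[N]=\{1,\dots,N\}$, $[A]_i$ for column $i$ of $A$, and $\|x\|_A=\sqrt{x^\top Ax}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\operatorname{diag}(A_i)$ is the block-diagonal matrix with blocks $A_i$. In our theorems, $\tilde{\mathcal O}$ hides only polynomials in $L$, $\log d$ and $\log T$. The abstract also suppresses $m$ and $\sigma$, as [1] does.

## II. Causal Bandit Model

**Causal graphical model.** A known directed acyclic graph on $[N]$ has in-degrees at most $d\ge2$ and paths of at most $L\ge2$ edges. The parents of node $i$ form the set $\mathrm{pa}(i)$. The nominal SEM is $X=B^\top X+\epsilon$, where $B$ is unknown and supported on the edges. The noise is drawn afresh in each round. Its coordinates are independent and $\sigma$-sub-Gaussian about a known mean $\nu$.

**Intervention model.** An intervention is a set $a\in\mathcal A=2^{[N]}$. It replaces $[B]_i$ by an unknown column $[B^*]_i$ for every $i\in a$, which gives the matrix $B_a$. We call $i\notin a$ and $i\in a$ the two *modes* of node $i$. The two columns may coincide, and each has norm at most one.

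For a known $m$, we assume that almost surely
$$|X_i|\le m\quad\text{and}\quad\|X_{\mathrm{pa}(i)}\|\le m\qquad\text{for all }i,\tag{1}$$
both under every nominal model $B_a$ and in every observed round. This is implied by the condition $\|X\|\le m$ used in [1].

**Causal bandit model.** Let $\mu_a$ be the nominal mean of the reward $X_N$ under $a$, and let $\mu^*=\max_a\mu_a$. In round $t$, the learner selects $a(t)$ and observes $X(t)$. Its expected regret is
$$\mathbb E[R(T)]=T\mu^*-\sum_{t=1}^T\mathbb E[X_N(t)].$$

## III. Temporal Model Fluctuations

Round $t$ uses the weights $B_{a(t)}+\Delta_{a(t)}(t)$. The deviations are supported on the edges and, as in [1], satisfy
$$\max_i\ \sum_{t=1}^T\max_{a\in\mathcal A}\big\|[\Delta_a(t)]_i\big\|\le C .$$

The family $\{\Delta_a(t):a\in\mathcal A\}$ may depend on the entire past, and is fixed before the noise of round $t$ is drawn. *Weak* deviations are also fixed before the learner's random draws in round $t$. They include every sequence specified in advance. *Strong* deviations may be chosen after $a(t)$ is revealed. For a deterministic learner, such as Robust-LCB [1], the two notions coincide.

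## IV. Cert-LCB Algorithm

**Algorithm overview.** Every node has its own budget, so the deviations can follow a learner that often changes its sampling distribution. Cert-LCB therefore uses few distributions. The difficulty is to choose them without knowing the regressors. For each intervention, we search for a vector that the data certify as an approximate solution of the structural equations. These vectors determine the next distribution and serve as instruments for the next samples.

**Path weights.** Call a node *shallow* if it is a root or all its parents are roots, and *deep* otherwise. Delete all edges entering shallow nodes. In this pruned graph, let $p_i$ be the number of paths from $i$ to $N$, with $p_N=1$. From now on, the algorithms keep only nodes with $p_i>0$. Define
$$\|x\|_p^2=\sum_ip_ix_i^2 .$$

For a deep node, let $\phi_i(x)=x_{\mathrm{pa}(i)}$, and let $\theta_{i,a}$ be its vector of incoming weights under $a$. For a shallow node, let $\phi_i(x)=m$ and $\theta_{i,a}=\langle[B_a]_i,\nu\rangle/m$. In both cases $\|\theta_{i,a}\|\le1$, and $\theta_{i,a}$ depends only on the mode of $i$. Let $d_i$ be the dimension of $\phi_i$. The nominal mean vector $\bar x(a)$ is the unique zero of the residuals
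$$\rho_i(x,a)=x_i-\nu_i-\langle\theta_{i,a},\phi_i(x)\rangle.\tag{2}$$

We use the parameters
$$D=12d^{L-1},\qquad\gamma=\frac1{6000L^2},\qquad\lambda=\frac\gamma D,\qquad\tau_h=m\sqrt D\,(1-\gamma)^{h/2},$$
$$K=\lceil4\gamma^{-2}\log D\rceil,\qquad H=\lceil\gamma^{-1}\log(DT^2)\rceil,\qquad M=KH,\qquad\iota=\log(6MD^2T^3),$$
$$\Lambda=6L\sqrt{8MD},\qquad\delta(b,\Gamma)=5\sigma\sqrt{\frac{d\iota}b}+\frac{5\Gamma+15m\iota\sqrt{d/\lambda}}b .$$

**Certificates.** Let $n_i=2(d_i+1)$. The vector $\psi_i(x,a)\in\mathbb R^{n_i}$ contains $(x_i-\nu_i,\phi_i(x))$ in its first half if $i\notin a$, and in its second half if $i\in a$. The other half is zero. Given matrices $W_i\succeq I$, define
$$J_W(a,x)=\Big(\sum_ip_i\|\psi_i(x,a)\|^2_{W_i^{-1}}\Big)^{1/2}.$$
Its square is a strictly convex quadratic in $x$. Denote the minimizer by $x_W(a)$ and the minimum by $J_W(a)$.

**Sampling designs.** Estimation on a set $S\subseteq\mathcal A$ proceeds in $H$ phases of $K$ batches. At the start of phase $h$, freeze $\bar W=W$ and put $U=\{a\in S:J_{\bar W}(a)>\tau_h/2\}$. For $a\in U$, define
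$$z_i(a)=\frac{\sqrt{p_i}\,\bar W_i^{-1/2}\psi_i(x_{\bar W}(a),a)}{J_{\bar W}(a)},\qquad Z(a)=\operatorname{diag}\big(z_i(a)z_i(a)^\top\big).$$
Each $Z(a)$ has trace one. After batch $r$, we record the progress matrix
$$Q_r=\operatorname{diag}\big(I-\bar W_i^{1/2}W_i^{-1}\bar W_i^{1/2}\big).$$
Batch $r$ uses a distribution $q_r$ on $U$ that minimizes
$$\frac\gamma2\sum_{r'<r}\operatorname{tr}(Q_{r'}\Sigma)+\operatorname{tr}(\Sigma\log\Sigma),\qquad\text{where }\Sigma=\mathbb E_{a\sim q}Z(a).\tag{3}$$

**Robust estimation.** In batch $r$, put $G_i=(\mathbb E_{q_r}[z_iz_i^\top]+\lambda I)^{1/2}$, and define the instruments $\zeta_i(a)=G_i^{-1}z_i(a)$. After $b$ samples $(a_s,X(s))$, update
$$A_i=\frac1b\sum_{s=1}^b\psi_i(X(s),a_s)\,\zeta_i(a_s)^\top,\qquad W_i\leftarrow W_i+\frac{32D}{\tau_h^2}A_iA_i^\top.\tag{4}$$

**Algorithm 1: Certify$(S,b)$**

1. Set $W_i=I$ for every node.
2. For $h=0,\dots,H$:
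   - For each $a\in S$, record the closed interval $I_h(a)$ with center $[x_W(a)]_N$ and radius $3L\tau_h$.
   - If $h<H$, form $\bar W$ and $U$. If $U\ne\emptyset$, then for $r=1,\dots,K$, compute $q_r$, play $b$ independent draws from it, apply (4), and record $Q_r$.
3. For each $a\in S$, return a point $\hat\mu_a$ of the last nonempty set in the sequence $[-m,m]\cap I_0(a)\cap\dots\cap I_h(a)$.

**Intervention selection.** Put $u_j=\Lambda\,\delta(2^j,4m\iota)$. We interleave several runs of Algorithm 1 and never discard an intervention permanently.

**Algorithm 2: Cert-LCB**

Start with $\hat\mu\equiv0$. For $k=0,1,\dots$, until round $T$:

1. Choose $\hat a\in\arg\max_a\hat\mu_a$. For $j=0,\dots,k$, put $S_j=\{a:\hat\mu_{\hat a}-\hat\mu_a\le16u_j\}$, and start a new run of Certify$(S_j,2^j)$.
2. In each of the next $4M2^k$ rounds, select run $j$ with probability $2^{j-k-1}$ and let it take its next sample. If no run is selected, or the selected run has finished, play $\hat a$.
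3. Replace each $\hat\mu_a$ by the output of the run with the largest $j$ such that $a\in S_j$. If that run has not finished, keep the old value.

**Known budget and strong deviations.** For this case we use a simpler algorithm, Weighted-LCB. For each node and mode, it maintains a weighted ridge regression of $X_i-\nu_i$ on $\phi=\phi_i(X)$:
$$V=\frac{m^2}TI+\sum w\,\phi\phi^\top,\qquad\hat\theta=V^{-1}\sum w\,\phi\,(X_i-\nu_i).$$
Let $\beta=2\sigma\sqrt{d\iota}+m/\sqrt T$. A new sample receives the weight
$$w=\min\Big\{1,\ \frac{\beta}{m(C+1)\|\phi\|_{V^{-1}}}\Big\},$$
computed before $V$ is updated. The confidence sets are $\{\theta:\|\theta\|\le1,\ \|\theta-\hat\theta\|_V\le2\beta\}$. The algorithm maximizes the mean reward determined by (2), jointly over interventions and parameters in these sets. If a set is empty, it plays arbitrarily.

## V. Regret Analysis

We first control how local errors reach the reward. In the norm $\|\cdot\|_p$, they grow by a factor of at most $L$.

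**Lemma 1 (Error propagation).** *For any parameters with $\|\theta_{i,a}\|\le1$, there is a matrix $F_a$ such that, for all $x$ and $y$,*
$$x-\bar x(a)=F_a\,\rho(x,a),\qquad\|F_ay\|_p\le L\|y\|_p .$$
*Row $j$ of $F_a$ has $\ell_1$-norm at most $g_j$, where $g$ depends only on the graph and satisfies $g_N\le Ld^{(L-1)/2}$ and $\|g\|_p^2\le L^3d^{L-1}$.*

The next lemma shows that Algorithm 1 adapts to the deviations in its own samples. Put
$$c_i(t)=m\min\big\{4,\ \max_a\|[\Delta_a(t)]_i\|\big\},$$
so that $\sum_tc_i(t)\le mC$.

**Lemma 2 (Estimator concentration).** *Fix $b\le T$ and $\Gamma\ge0$. Run Certify$(S,b)$ under weak deviations, in rounds that are selected before their interventions and noise are drawn. It uses at most $Mb$ samples. With probability at least $1-5MD^2e^{-\iota}$, the following holds. If the run finishes and $\sum_sc_i(s)\le\Gamma$ over its samples for every $i$, then*
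$$\max_{a\in S}|\hat\mu_a-\mu_a|\le\Lambda\,\delta(b,\Gamma).$$

Both lemmas are proved in Appendix B.

**Theorem 3 (Regret upper bound, weak deviations).** *Cert-LCB does not use $C$. For every $C\ge0$, it satisfies*
$$\mathbb E[R(T)]\le\tilde{\mathcal O}\Big(\sigma d^{\frac L2}\sqrt T+m\,d^{\frac{L-1}2}C+m\,d^{L-\frac12}\Big).$$

*Proof.* See Appendix C.

Regret never exceeds $2mT$, and $\min\{T,d^L\}\le d^{L/2}\sqrt T$. Hence, for every horizon,
$$\mathbb E[R(T)]\le\tilde{\mathcal O}\Big((\sigma+m)\,d^{\frac L2}\sqrt T+m\,d^{\frac{L-1}2}C\Big).$$
Apart from (1), the proof uses only $\operatorname{Cov}(\epsilon)\preceq\sigma^2I$. It therefore also covers correlated noise coordinates.

**Theorem 4 (Regret upper bound, strong deviations).** *Given $C$, Weighted-LCB satisfies*
$$\mathbb E[R(T)]\le\tilde{\mathcal O}\Big(\sigma d^{\frac L2}\sqrt T+m\,d^{L-1}(C+1)\Big).$$

*Proof.* See Appendix D.

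**Theorem 5 (Regret lower bounds).** *Let $L\ge3$ and $T\ge4\sqrt L\,d^{2L}(C+1)$. For every algorithm, even one that knows $C$, each of the following bounds holds on some instance with $\|X\|\le m$.*

*(a) Without deviations, and provided $m\ge3\sigma\sqrt L\,d^{L/2-1}$, we have $\mathbb E[R(T)]\ge\sigma d^{L/2}\sqrt T/(4\pi)$.*

*(b) Under deviations fixed in advance, $\mathbb E[R(T)]\ge md^{(L-1)/2}C/2$.*

*(c) Under strong deviations, $\mathbb E[R(T)]\ge md^{L-1}C/96$. For deterministic algorithms, weak deviations suffice.*

*Proof.* See Appendix E.

Part (b) is a version of the deviation term of [2] with the scale $m$ made explicit. Parts (a) and (c) raise the powers of $d$ in that bound.

Suppose that all conditions of Theorem 5 hold and that $T\ge(m/\sigma)^2d^{L-1}$. Then the minimax regret is
$$\tilde\Theta\big(\sigma d^{L/2}\sqrt T+md^{(L-1)/2}C\big)\quad\text{under weak deviations},$$
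$$\tilde\Theta\big(\sigma d^{L/2}\sqrt T+md^{L-1}C\big)\quad\text{under strong deviations}.$$
The hard instances contain noiseless nodes. Optimality thus refers to the model of Section II, and we do not claim it for subclasses with a fixed lower bound on $\kappa_{\min}$.

## VI. Conclusion

The gap between $d^{L/2}$ and $d^L$ in robust linear CBs closes in two different ways. Deviations that cannot see the learner's random draws cost $d^{(L-1)/2}$ per unit of budget, even when the budget is unknown. Deviations that can see them cost $d^{L-1}$. The guarantees are statistical. Like Robust-LCB, our algorithms enumerate the interventions, and the constants and powers of $L$ in Theorem 3 are large. Attaining these rates efficiently remains open.

## Appendix A. Additional Notations and Tools

**Path counts.** The second node of a pruned path is deep, so an original path of length two ends there. Pruned paths therefore have at most $L-1$ edges. At most $d^\ell$ paths of length $\ell$ end at $N$, so $\sum_ip_i\le2d^{L-1}$.

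For $j\ne N$, the count $p_j$ is the sum of $p_i$ over the deep children $i$ of $j$. Hence, for $y\ge0$,
$$\sum_{i\text{ deep}}p_i\sum_{j\in\mathrm{pa}(i)}y_j\le\sum_jp_jy_j.\tag{5}$$
In particular, $\sum_ip_id_i\le2\sum_ip_i$, and
$$\sum_ip_in_i\le D,\qquad\sum_ip_i\|\psi_i(x,a)-\psi_i(x',a)\|^2\le2\|x-x'\|_p^2.\tag{6}$$

**Observed residuals.** Write $\omega(t)=\rho(X(t),a(t))=\xi(t)+\chi(t)$, where $\chi_i(t)=\langle[\Delta_{a(t)}(t)]_i,X(t)\rangle$. At a deep node, $\xi_i=\epsilon_i-\nu_i$. At a shallow node, $\xi_i=\epsilon_i-\nu_i+\langle[B_a]_i,\epsilon-\nu\rangle$.

Given the past, the deviations and the intervention, $\xi_i$ is centered and $\sqrt2\sigma$-sub-Gaussian. Its variance is thus at most $2\sigma^2$. By (1), $|\epsilon_i|\le2m$, and therefore
$$|\omega_i(t)|\le4m,\qquad|\chi_i(t)|\le c_i(t).$$

**Tools.** We use the following standard facts.

**(T1)** Let $\eta_s$ be martingale differences with $|\eta_s|\le c$. The probability that their conditional variances sum to at most $v$ while $|\sum_s\eta_s|>\sqrt{2v\iota}+2c\iota/3$ is at most $2e^{-\iota}$ [13].

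**(T2)** If $\mathbb E[\zeta\zeta^\top]\preceq I$, then $\|\mathbb E[y\zeta^\top]\|_F^2\le\mathbb E\|y\|^2$. This is Cauchy–Schwarz applied to each row.

**(T3)** With probability at least $1-e^{-\iota}$, the average of $b$ i.i.d. vectors of norm at most $c$ is within $c(1+\sqrt{2\iota})/\sqrt b\le c\sqrt{6\iota/b}$ of its mean. This follows from McDiarmid's inequality.

**(T4)** Let $\mathcal K$ be a compact convex set of positive semidefinite matrices of trace one and order at most $D$. Let $0\preceq Q_r\preceq I$ be arbitrary, and let $\Sigma_r$ minimize $\eta\sum_{r'<r}\operatorname{tr}(Q_{r'}\Sigma)+\operatorname{tr}(\Sigma\log\Sigma)$ over $\mathcal K$. Then, for all $\Sigma\in\mathcal K$,
$$\sum_{r=1}^K\operatorname{tr}\big(Q_r(\Sigma_r-\Sigma)\big)\le\eta^{-1}\log D+\eta K .$$
This is [14, Theorem 2.11]. It applies because $\operatorname{tr}(\Sigma\log\Sigma)$ is $1$-strongly convex in trace norm, by the quantum Pinsker inequality.

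**(T5)** Let $y_s$ be predictable, let $\eta_s$ be conditionally centered and $c$-sub-Gaussian, and put $V_t=V_0+\sum_{s\le t}y_sy_s^\top$ and $\ell_t=\log(\det V_t/\det V_0)$. With probability at least $1-e^{-\iota}$, we have $\|\sum_{s\le t}\eta_sy_s\|^2_{V_t^{-1}}\le c^2(\ell_t+2\iota)$ for all $t$. Moreover, $\sum_{s\le t}\min\{1,\|y_s\|^2_{V_{s-1}^{-1}}\}\le2\ell_t$ [15, Theorem 1 and Lemma 11].

## Appendix B. Estimation Error

### Proof of Lemma 1

Define $(\Theta_ay)_i=\langle\theta_{i,a},y_{\mathrm{pa}(i)}\rangle$ at deep nodes and $(\Theta_ay)_i=0$ at shallow nodes. Then $\rho(x,a)=(I-\Theta_a)(x-\bar x(a))$ and $\Theta_a^L=0$. Take $F_a=\sum_{\ell<L}\Theta_a^\ell$. Cauchy–Schwarz and (5) give $\|\Theta_ay\|_p\le\|y\|_p$, which proves the norm bound.

Let $\ell_j$ be the length of the longest pruned path ending at $j$. The rows of $\Theta_a$ have $\ell_1$-norm at most $\sqrt d$, so we may take $g_j=Ld^{\ell_j/2}$. If a pruned path of length $\ell$ leads from $j$ to $N$, then $\ell_j\le L-1-\ell$. Summing over these paths gives
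$$\sum_jp_jd^{\ell_j}\le\sum_{\ell<L}d^\ell\,d^{L-1-\ell}=Ld^{L-1}.\qquad\blacksquare$$

### Concentration within a batch

Write $\delta=\delta(b,\Gamma)$, and let $\mathcal E$ be the event that the budget condition of Lemma 2 holds. For the analysis, complete any unfinished run with deviation-free samples.

**Lemma 6.** *Fix a batch, a node $i$, and a deterministic vector-valued function $f$ on $\mathcal A$ with $\|f(a)\|_1\le1$. The probability that $\mathcal E$ holds and*
$$\Big\|\frac1b\sum_{s=1}^b\langle f(a_s),\omega(s)\rangle\,\zeta_i(a_s)\Big\|>\delta$$
*is at most $2n_ie^{-\iota}$.*

*Proof.* Let $q$ be the distribution of the batch. By construction, $\mathbb E_q[\zeta_i\zeta_i^\top]\preceq I$ and $\|\zeta_i\|\le\lambda^{-1/2}$. Let $\mathbb E_s$ condition on the past of sample $s$, the selection of its round, and its family of deviations. Since the deviations are weak, $a_s$ still has law $q$ under this conditioning.

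The conditional means of the summands average to $\mathbb E_{a\sim q}[y(a)\zeta_i(a)]$, where
$$y(a)=\frac1b\sum_s\mathbb E_s\big[\langle f(a),\chi(s)\rangle\mid a_s=a\big].$$
On $\mathcal E$ we have $|y(a)|\le\Gamma/b$. By (T2), this average has norm at most $\Gamma/b$.

Now fix one coordinate $\zeta$ of $\zeta_i$. The centered summands are bounded by $8m/\sqrt\lambda$. We have $\langle f,\chi\rangle^2\le4m\sum_j|f_j|c_j$, and $\langle f,\xi\rangle$ has conditional variance at most $2\sigma^2$. On $\mathcal E$, the conditional variances therefore sum to at most
$$4\sigma^2b+8m\,\mathbb E_q\Big[\zeta(a)^2\sum_j|f_j(a)|\sum_sc_j(s)\Big]\le4\sigma^2b+8m\Gamma .$$

Apply (T1) to the $n_i\le3d$ coordinates. The centered sum then has norm at most
$$\sqrt{24d\iota\sigma^2b}+\sqrt{48d\iota m\Gamma}+10m\iota\sqrt{d/\lambda}\le5\sigma\sqrt{d\iota b}+4\Gamma+15m\iota\sqrt{d/\lambda}.$$
Here we used $\sqrt{48xy}\le4x+3y$ and $d\le\sqrt{d/\lambda}$. Dividing by $b$ and adding $\Gamma/b$ gives $\delta$. $\blacksquare$

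### Proof of Lemma 2

If $b<6\iota/\lambda$, then $\delta\ge m\sqrt\lambda$ and $\Lambda\delta\ge2m$, so the claim is trivial. Assume $b\ge6\iota/\lambda$, and work on $\mathcal E$.

In each batch we use Lemma 6 for at most $n_i+1$ functions per node, and (T3) once. The total failure probability is at most
$$M\Big(1+\sum_i2n_i(n_i+1)\Big)e^{-\iota}\le5MD^2e^{-\iota}.$$

Let $h_*$ be the first index with $\tau_{h_*}<\sqrt{8MD}\,\delta$. Since $\tau_H\le m/T\le\delta$, we have $h_*\le H$.

**Validity of the certificates.** Put $\vartheta_i=(1,-\theta_{i,\emptyset},1,-\theta_{i,\{i\}})$. Then $\rho_i(x,a)=\langle\vartheta_i,\psi_i(x,a)\rangle$ and $\|\vartheta_i\|^2\le4$.

Lemma 6, with $f$ equal to the $i$-th unit vector, gives $\|A_i^\top\vartheta_i\|\le\delta$. An update in a phase $h<h_*$ therefore increases $\|\vartheta_i\|^2_{W_i}$ by at most $32D\delta^2/\tau_h^2\le4/M$. Thus $\|\vartheta_i\|_{W_i}\le3$ up to the start of phase $h_*$. During this period, Cauchy–Schwarz and Lemma 1 give
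$$\|x_W(a)-\bar x(a)\|_p\le L\|\rho(x_W(a),a)\|_p\le3LJ_W(a).\tag{7}$$

We prove by induction that, at the start of each phase $h\le h_*$,
$$J_W(a)\le\tau_h\quad\text{for all }a\in S.\tag{8}$$

**Base step.** For $W_i=I$, we have $J_W(a)^2\le J_W(a,\bar x(a))^2\le2m^2\sum_ip_i\le\tau_0^2$.

**Induction step.** Suppose that (8) holds for some $h<h_*$, and write $\tau=\tau_h$. The matrices $W_i$ only increase, so every $a\in S\setminus U$ keeps $J_W(a)\le\tau/2\le\tau_{h+1}$. It remains to treat $U$. Fix a batch $r$, and define
$$Y=\operatorname{diag}\big(\tau^{-1}\sqrt{p_i}\,\bar W_i^{-1/2}A_i\big),\qquad G=\operatorname{diag}(G_i),\qquad\Sigma_r=\mathbb E_{q_r}Z(a).$$
Note that $G^2=\Sigma_r+\lambda I$, so $\|G\|_F^2\le1+\lambda D\le2$.

*(i) The observations are aligned with the certificates.* The map $\psi_i(\cdot,a)$ is affine. First-order optimality of $x_{\bar W}(a)$ therefore gives, for **every** vector $x$,
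$$\sum_ip_i\,\psi_i(x,a)^\top\bar W_i^{-1}\psi_i(x_{\bar W}(a),a)=J_{\bar W}(a)^2 .$$
This applies to $x=X(s)$, whatever the noise and the deviations are. Since $G_i\zeta_i=z_i$ and $a_s\in U$,
$$\operatorname{tr}(GY)=\frac1b\sum_s\frac{J_{\bar W}(a_s)}\tau\ge\frac12.\tag{9}$$

*(ii) The matrix $Y$ is bounded.* Let $Y^0$ be obtained from $Y$ by replacing each $X(s)$ with $\bar x(a_s)$. It is the average of the i.i.d. matrices $\operatorname{diag}(y_i(a_s)\zeta_i(a_s)^\top)$, where
$$y_i(a)=\tau^{-1}\sqrt{p_i}\,\bar W_i^{-1/2}\psi_i(\bar x(a),a).$$
By (6), (7), (8) and $\bar W_i\succeq I$,
$$\Big(\sum_i\|y_i(a)\|^2\Big)^{1/2}=\frac{J_{\bar W}(a,\bar x(a))}\tau\le1+3\sqrt2L\le5L .$$
By (T2), the mean of $Y^0$ has Frobenius norm at most $5L$. Each summand has norm at most $5L/\sqrt\lambda$. Hence (T3) and $b\ge6\iota/\lambda$ give $\|Y^0\|_F\le10L$.

Next, consider the matrix
$$\frac1b\sum_s\big(\psi_i(X(s),a_s)-\psi_i(\bar x(a_s),a_s)\big)\zeta_i(a_s)^\top .$$
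Its nonzero rows are indexed by a mode of $i$ and a node $j$, where $j$ is $i$ itself or a parent of $i$ in the pruned graph. Recall that $X(s)-\bar x(a_s)=F_{a_s}\omega(s)$. Let $f(a)$ be row $j$ of $F_a$, divided by $g_j$ and multiplied by the indicator of the mode. Lemma 6 then bounds the norm of the corresponding row by $g_j\delta$. By (5) and Lemma 1,
$$\|Y-Y^0\|_F^2\le\frac{4\delta^2\|g\|_p^2}{\tau^2}\le\frac{L^3}{8M}\le L^2 .$$
Consequently,
$$\|Y\|_F\le11L.\tag{10}$$

*(iii) Each batch makes progress on average.* Write $Q=Q_r$, so that $0\preceq Q\preceq I$. After the update, $W_i\succeq32D\tau^{-2}A_iA_i^\top$. Therefore
$$\|(I-Q)Y\|_F^2\le\operatorname{tr}\big(Y^\top(I-Q)Y\big)=\sum_i\frac{p_i}{\tau^2}\operatorname{tr}(A_i^\top W_i^{-1}A_i)\le\frac{\sum_ip_in_i}{32D}\le\frac1{32}.$$
Split $Y=QY+(I-Q)Y$ in (9) and use (10):
$$\frac12\le\|QG\|_F\|Y\|_F+\|G\|_F\|(I-Q)Y\|_F\le11L\|QG\|_F+\frac14 .$$
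Thus $\|QG\|_F^2\ge(44L)^{-2}\ge3\gamma$. On the other hand, $\|QG\|_F^2\le\operatorname{tr}(QG^2)\le\operatorname{tr}(Q\Sigma_r)+\gamma$. It follows that
$$\operatorname{tr}(Q_r\Sigma_r)\ge2\gamma.\tag{11}$$

*(iv) Each phase makes progress on every intervention.* By (3), fact (T4) applies with $\eta=\gamma/2$ and $\mathcal K=\operatorname{conv}\{Z(a):a\in U\}$. Its right-hand side is at most $\gamma K$. Since $Q_K\succeq Q_r$, inequality (11) gives, for every $a\in U$,
$$\operatorname{tr}(Q_KZ(a))\ge\frac1K\sum_r\operatorname{tr}(Q_rZ(a))\ge\gamma .$$
At the end of the phase, therefore,
$$J_W(a)^2\le J_W(a,x_{\bar W}(a))^2=J_{\bar W}(a)^2\big(1-\operatorname{tr}(Q_KZ(a))\big)\le\tau_{h+1}^2 .$$
This completes the induction.

**The output.** By (7), (8) and $p_N=1$, each of $I_0(a),\dots,I_{h_*}(a)$ contains $\mu_a$. The output consequently lies in $I_{h_*}(a)$, and its error is at most $6L\tau_{h_*}\le\Lambda\delta$. $\blacksquare$

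## Appendix C. Proof of Theorem 3

Call iteration $k$ of Algorithm 2 an *epoch*. Every epoch that starts satisfies $2^k\le T$. Put $v_k=5\Lambda mC2^{-k}$. We have $u_j/2\le u_{j+1}\le u_j$. Also $u_0\ge m$, so $S_0=\mathcal A$.

**Accuracy of the runs.** Consider run $j$ in a completed epoch $k$. It is selected a binomial number of times, with mean $2M2^j$. By the Chernoff bound, it fails to finish with probability at most $e^{-M/4}\le e^{-\iota}$.

The value $c_i(t)\in[0,4m]$ is fixed before a run is selected. Since $e^x\le1+2x$ on $[0,1]$, the process
$$\exp\Big(\sum_t\frac{c_i(t)}{4m}\big(\mathbb 1\{\text{run }j\text{ is selected at }t\}-2^{j-k}\big)\Big)$$
is a supermartingale over the epoch. Except with probability $e^{-\iota}$, the sum of $c_i$ over the samples of the run is thus at most $\Gamma=2^{j-k}mC+4m\iota$. For this value, $\Lambda\delta(2^j,\Gamma)=u_j+v_k$.

There are at most $T^2$ runs and at most $D$ retained nodes. By Lemma 2, every run $j$ of every completed epoch $k$ has error at most $u_j+v_k$, except with probability
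$$T^2(5MD^2+D+1)e^{-\iota}\le1/T .$$

**Accuracy across epochs.** Let $\operatorname{gap}(a)=\mu^*-\mu_a$ and $e_k=4(u_k+v_k)$. On the preceding event, we claim that at the start of epoch $k$,
$$|\hat\mu_a-\mu_a|\le\tfrac14\operatorname{gap}(a)+e_k\quad\text{for all }a.\tag{12}$$
This holds for $k=0$ because $e_0\ge m$. If it holds for $k$, then $|\hat\mu_{\hat a}-\mu^*|\le e_k$, and hence
$$\tfrac34\operatorname{gap}(a)-2e_k\le\hat\mu_{\hat a}-\hat\mu_a\le\tfrac54\operatorname{gap}(a)+2e_k.\tag{13}$$

Let $j$ be the largest index with $a\in S_j$. If $j<k$, then $\hat\mu_{\hat a}-\hat\mu_a>16u_{j+1}\ge8u_j$. Whether or not $j<k$, the new error at $a$ is therefore at most
$$\tfrac18(\hat\mu_{\hat a}-\hat\mu_a)+u_k+v_k\le\tfrac5{32}\operatorname{gap}(a)+\tfrac12e_k .$$
Since $e_{k+1}\ge e_k/2$, this proves (12) for $k+1$.

**Regret in the nominal model.** By (13), every $a\in S_j$ satisfies $\operatorname{gap}(a)\le32u_j+11v_k$. Also $\hat a\in S_k$. Given (12), the expected sum of the gaps in epoch $k$ is at most
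$$4M2^k\Big(32\sum_{j\le k}2^{j-k-1}u_j+32u_k+11v_k\Big)=\mathcal O\Big(M(k+1)2^ku_k+M\Lambda mC\Big),$$
because $2^ju_j$ is nondecreasing. Furthermore,
$$2^ku_k\le\Lambda\big(5\sigma\sqrt{d\iota T}+35m\iota\sqrt{d/\lambda}\big).$$

We have $M,\iota=\tilde{\mathcal O}(1)$, $\Lambda=\tilde{\mathcal O}(d^{(L-1)/2})$ and $\sqrt{d/\lambda}=\tilde{\mathcal O}(d^{L/2})$. There are at most $1+\log_2T$ epochs, and failures of (12) contribute at most $2m$ in total. Hence $\mathbb E\sum_t\operatorname{gap}(a(t))$ obeys the claimed bound.

**Direct effect of the deviations.** Partition the rounds into groups. Each batch of each run is one group, and the remaining rounds of each epoch form one more. There are at most $(M+1)(1+\log_2T)^2$ groups, and each uses a single distribution $q$.

Condition on the past, the deviations and the selected run. By Lemma 1, the conditional mean of $\mu_{a(t)}-X_N(t)$ is at most
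$$\sum_ic_i(t)\,\mathbb E_{a\sim q}\big|[F_a]_{N,i}\big| .$$
Since $q$ is fixed within a group, these terms sum to at most $mCg_N$ over the group. Therefore
$$\mathbb E\sum_t\big(\mu_{a(t)}-X_N(t)\big)\le\tilde{\mathcal O}\big(md^{(L-1)/2}C\big).$$
Adding the two contributions proves the theorem. $\blacksquare$

## Appendix D. Proof of Theorem 4

**Confidence sets.** For each node and mode,
$$V(\hat\theta-\theta)=\sum w\phi\,\xi_i+\sum w\phi\,\chi_i-\frac{m^2}T\theta .$$
We bound the three terms in $\|\cdot\|_{V^{-1}}$.

The regressor and weight of a sample are determined by the past, the intervention, the deviations and, at a deep node, the noise of its ancestors. Given these, $\xi_i$ is centered and $\sqrt2\sigma$-sub-Gaussian. Apply (T5) with $y_s=\sqrt w\,\phi$ and $\eta_s=\sqrt w\,\xi_i$. Since $\ell_T\le d_i\log(1+T^2)\le d_i\iota$, the first term is at most $2\sigma\sqrt{d\iota}$.

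The matrix $V$ only increases, so every past sample satisfies $w\|\phi\|_{V^{-1}}\le\beta/(m(C+1))$. The second term is thus at most $\beta$. The third is at most $m/\sqrt T$. With probability at least $1-De^{-\iota}\ge1-1/T$, all confidence sets contain the true parameters in all rounds.

**One round.** Suppose that the sets are correct at the start of round $t$, and let $\tilde\theta$ be the optimistic parameters. With $\phi=\phi_i(X(t))$, and with $V$ and $w$ taken for the current mode, define
$$y_i(t)=\big|\langle\tilde\theta_{i,a(t)}-\theta_{i,a(t)},\phi\rangle\big|,\qquad s_i(t)=\min\big\{1,\ w\|\phi\|^2_{V^{-1}}\big\}.$$
Then $y_i\le\min\{2m,\,4\beta\|\phi\|_{V^{-1}}\}$. There are three cases:

- If $s_i=1$, then $y_i\le2ms_i$.
- If $s_i<1$ and $w=1$, then $y_i\le4\beta\sqrt{s_i}$.
- If $s_i<1$ and $w<1$, the definition of $w$ gives $y_i\le4m(C+1)s_i$.

Put $s(t)=\sum_ip_is_i(t)$. Since $p_i\ge1$, it follows that
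$$\|y(t)\|_p\le4\beta\sqrt{s(t)}+4m(C+1)s(t).$$

Let $\mathbb E_t$ average over the noise of round $t$. Apply Lemma 1 to the optimistic model at $x=\mathbb E_tX(t)$. The $i$-th residual there has absolute value at most $\mathbb E_t[y_i(t)+|\chi_i(t)|]$. By optimism,
$$\mu^*-\mathbb E_tX_N(t)\le L\,\mathbb E_t\big[\|y(t)\|_p+\|\chi(t)\|_p\big].$$

**Summation.** Fact (T5), applied to both modes, gives $\sum_ts(t)\le4\iota\sum_ip_id_i\le2D\iota$. Also $\sum_t\|\chi(t)\|_p\le\sum_ip_i\sum_tc_i(t)\le DmC$. By Cauchy–Schwarz,
$$\mathbb E[R(T)]\le2m+L\Big(4\beta\sqrt{2D\iota T}+8m(C+1)D\iota+DmC\Big).$$
Substituting $\beta$ and $D$ gives the theorem. $\blacksquare$

## Appendix E. Proof of Theorem 5

Each instance has a single root, with constant value $m/2$. All other noise terms are zero unless specified. Interventions change only the weights of the nodes at depth one.

**Proof of (a).** We use the standard hypercube method. Take a complete $d$-ary tree of height $L-1$, directed toward $N$, and make the root the sole parent of each of its $n=d^{L-1}$ leaves. Put $\eta=\sigma\sqrt d/(2\pi\sqrt T)$.

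Write $a_v=1$ if leaf $v$ is intervened on, and $a_v=-1$ otherwise. Give this leaf the incoming weight $2\eta a_v/m$, so that its value is $\eta a_v$. Its outgoing weight is $s_v/\sqrt d$, for an unknown $s\in\{\pm1\}^n$. All remaining weights are $1/\sqrt d$. Then
$$\mu_a=\frac\eta{\sqrt n}\sum_vs_va_v .$$

Give each node at depth two independent noise with density $f(x)=\sigma^{-1}\cos^2(\pi x/(2\sigma))$ on $[-\sigma,\sigma]$. The linear maps between consecutive layers of the tree are contractions, and $T\ge d^2$. Each of the $L$ layers below the root therefore has norm at most $2\sigma d^{L/2-1}$. The condition on $m$ gives $\|X\|\le m$ and $2\eta/m\le1$.

Flipping $s_v$ shifts the conditional law of one node by $u=2\eta/\sqrt d$, under every intervention. We have
$$\int\Big(\sqrt{f(x)}-\sqrt{f(x-u)}\Big)^2dx\le u^2\int\big((\sqrt f)'\big)^2=\frac{\pi^2u^2}{4\sigma^2}=\frac1{4T}.$$
The Hellinger affinity of the two histories is thus at least $(1-\frac1{8T})^T\ge7/8$. Their total variation distance is at most $\sqrt{1-(7/8)^2}<1/2$.

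For uniformly random $s$, it follows that $\mathbb P(a_v(t)\ne s_v)\ge1/4$ for every $v$ and $t$. Each such error costs $2\eta/\sqrt n$. The average regret is therefore at least $T\eta\sqrt n/2=\sigma d^{L/2}\sqrt T/(4\pi)$.

**Proof of (b).** Use the same construction without noise, with $\eta=mC/(2T)$ and uniformly random $s$. Then $\|X\|^2\le m^2/4+Ln\eta^2\le m^2$. In each round, the deviations cancel the incoming weight of every leaf, at a cost of $C/T$ per leaf. All rewards are zero, so the regret is $T\eta\sqrt n=md^{(L-1)/2}C/2$.

The observations do not depend on $s$. The same bound therefore holds even if the learner is credited with the nominal rewards $\mu_{a(t)}$.

**Proof of (c).** We embed the masking argument of [6] in a graph with many separate budgets. Let
$$n=(d-1)\lfloor d/2\rfloor d^{L-3}\ge\frac{d^{L-1}}6,\qquad n_0=\Big\lfloor\frac T{2n}\Big\rfloor,\qquad\alpha=\frac{mC}{8n_0},\qquad\eta=4\alpha\sqrt n .$$

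There are $n$ *switches* at depth one. A switch has value $\eta$ when intervened on, and $0$ otherwise. Split the switches into groups of size $d-1$. Each group feeds one *visible* node and one *hidden* node, both of which are observed. Every hidden node also has the root as a parent.

The visible nodes are the leaves of $\lfloor d/2\rfloor$ complete $d$-ary trees of height $L-3$, whose top nodes feed $N$. The hidden nodes are the leaves of a second such forest. The graph has in-degree at most $d$ and path length $L$.

On the visible side, use the weight $(d-1)^{-1/2}$ on edges leaving switches, $d^{-1/2}$ inside the trees, and $-\frac14\lfloor d/2\rfloor^{-1/2}$ on edges entering $N$. Every active switch then lowers the reward by $\alpha$. The instances differ on the hidden side.

- In the *null instance*, all hidden weights are zero and there are no deviations. Here $\mu^*=0$.
- In *instance $v$*, the hidden path from switch $v$ to $N$ has weights $n^{-1/2},1,\dots,1,\frac12$, and all other hidden weights are zero. This path adds $2\alpha$ when $v$ is active, so $\mu^*=\alpha$.

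In instance $v$, the first $n_0$ times that $v$ is active, the deviation adds $-8\alpha/m$ to the edge from the root to the hidden child of $v$. This sets that child to zero, and it uses a total budget of at most $8\alpha n_0/m=C$.

Since $n_0\ge T/(4n)$, the condition on $T$ gives $\eta\le m/(2\sqrt{Ln})$. All columns thus have norm at most one. Each layer below the root has squared norm at most $2n\eta^2$, so $\|X\|\le m$.

Let $T_v$ be the number of rounds in which $v$ is active. The regret in the null instance is $\alpha\sum_v\mathbb E_0[T_v]$. If $\mathbb E_0[T_v]\ge n_0/2$ for every $v$, this is at least $\alpha nn_0/2$.

Otherwise, Markov's inequality gives a switch $v$ with $\mathbb P_0(T_v\le n_0)\ge1/2$. Instance $v$ and the null instance produce identical observations until $v$ is activated for the $(n_0+1)$-th time. Hence $\mathbb P_v(T_v\le n_0)\ge1/2$. In instance $v$, no reward exceeds $\alpha$, and the reward is nonpositive whenever $v$ is inactive. The regret is therefore at least $\alpha(T-n_0)/2\ge\alpha nn_0/2$.

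In both cases, some instance has regret at least
$$\frac{\alpha nn_0}2=\frac{mCn}{16}\ge\frac{md^{L-1}C}{96}.$$

Finally, the intervention of a deterministic learner is a function of the past. Against such a learner, these deviations are weak. $\blacksquare$
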